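\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ex}[theorem]{Example}
\newtheorem{Ass}[theorem]{Assumption}
\newcommand{\X}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\PB}{\mathfrak{B}}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Approximate controllability in the phase space]{Approximate controllability in the phase space for fractional non-instantaneous impulsive evolution equations with state-dependent delay}
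\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the whole history of a system with infinite delay, measured in an $\mathrm{L}^p$ norm with a nonincreasing integrable weight $e^{-Q}$, can be steered approximately to any target in large time. The system is a Caputo equation of order $0<\alpha<1$ in a Banach space. It has a compact semigroup, an approximately controllable linear part, a bounded continuous nonlinearity with state-dependent delay, and $m\ge0$ bounded continuous non-instantaneous impulses, across which the derivative keeps its memory. Let $\kappa$ be the Kalman index and $q$ the denominator of $\alpha$, with $q=\infty$ for irrational $\alpha$. We prove that it is necessary that $\kappa=1$, or that $\kappa\le(m+1)q$ and $\int_1^\infty Q(t)t^{-3/2}\dd t=\infty$. If $Q$ is eventually convex in $\log t$, this condition is also sufficient, except possibly when the state space is infinite dimensional and $q<\kappa\le(m+1)q$. For the weight $e^{-t^\beta}$, the history of the one-dimensional fractional heat equation with a localized control is thus approximately controllable exactly when $\alpha$ is irrational and $\beta\ge\frac12$. For finite dimensional linear systems without impulses and with $1<\kappa\le q$, we also find the worst error at time $T$ over Lipschitz targets with a fixed compact support, up to constant factors in the error and in $T$.
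\end{abstract}
\maketitle

\section{Introduction}\label{intro}

Non-instantaneous impulses, introduced by Hern\'andez and O'Regan \cite{HO}, describe an outside action that overrides the dynamics of a process for a period of time. In media with memory they are combined with fractional time derivatives, and with delays that may be infinite and may depend on the state. Such equations are posed in a phase space $\PB$ of histories $x_t(\theta)=x(t+\theta)$, $\theta\le0$, whose norm discounts the remote past \cite{HMN}.

The approximate controllability of these systems has been studied at length, mostly by the resolvent method of Mahmudov \cite{M}; see, for instance, \cite{GSM,M2}. Arora, Mohan and Dabas \cite{AMD} treated non-instantaneous impulses and state-dependent delay in separable reflexive Banach spaces, for orders $\frac12<\alpha<1$, compact semigroups and bounded nonlinearities. All these works steer the single value $x(T)$. The state of a delay equation, however, is the history $x_T$. For retarded systems of integer order with finite delay, controllability of the history is a classical subject, with a necessary and sufficient condition due to Manitius \cite{Man}. For fractional systems, L\"u and Zuazua \cite{LZ} showed how different the two questions are: null controllability fails once the solution is required to stay at rest (see also the survey \cite{CCEM}). We know of no criterion for the approximate controllability of the infinite history of a fractional system.

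The closest earlier results concern bounded time windows. Dipierro, Savin and Valdinoci \cite{DSV} discovered that solutions of a nonlocal equation can approximate any function locally, and Bucur \cite{Bu} proved this for the Caputo derivative. Janno and Kian \cite{JK} found that an irrational order gives additional uniqueness in inverse source problems. Janno \cite{J} then proved that, for irrational order, a general source of \emph{finite duration} in a fractional diffusion equation is determined by later boundary data. Statements of this type are dual to the tracking of a trajectory on a bounded window. They leave the trajectory before the window unrestricted, whereas the norm of $\PB$ charges for all of it. In another direction, logarithmic decay conditions and the decay of causal fractional derivatives appear in the work of Lin and Liu \cite{LL} on the entanglement principle for fractional elliptic operators (cf. \cite{FL}).

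In this work we study the system
\begin{equation}\label{1.1}
\left\{
\begin{aligned}
{}^C\D^\alpha_{0,t}x(t)&=\A x(t)+\B u(t)+f(t,x(t),x_{\rho(t,x_t)}), && t\in J_k:=(\tau_k,t_{k+1}],\ 0\le k\le m,\\
x(t)&=h_k(t,x(t_k^-)), && t\in(t_k,\tau_k],\ 1\le k\le m,\\
x_0&=\psi\in\PB,
\end{aligned}
\right.
\end{equation}
where
\begin{itemize}
\item $0<\alpha<1$, and the Caputo derivative has lower limit $0$ at all times, so that it remembers the values imposed by the impulses;
\item $\A$ generates a compact $\mathrm{C}_0$-semigroup $\mathcal{T}(t)$ on a real Banach space $\X\ne\{0\}$, the operator $\B$ is bounded from a real Banach space $\UU$ to $\X$, and the pair $(\A,\B)$ is approximately controllable;
\item $m\ge0$, the points $0=\tau_0<t_1<\tau_1<\dots<t_m<\tau_m$ are fixed, and $t_{m+1}=T>\tau_m$;
\item $f$ and $h_k$ are bounded and continuous, and $\rho$ is continuous with $\rho(t,\cdot)\le t$;
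\item $\PB$ is an $\mathrm{L}^p$ space of histories with a nonincreasing integrable weight $e^{-Q(t)}$, where $t$ is the elapsed time.
\end{itemize}
Let $\kappa\in\mathbb{N}\cup\{\infty\}$ be the Kalman index of $(\A,\B)$. In finite dimensions this is the least $k$ for which $[\B,\A\B,\dots,\A^{k-1}\B]$ has full rank. Let $q$ be the denominator of $\alpha$ in lowest terms, and put $q=\infty$ if $\alpha$ is irrational. Our criterion is
\begin{equation}\label{C}
\kappa=1,\qquad\text{or}\qquad \kappa\le(m+1)q\ \text{ and }\ \int_1^\infty\frac{Q(t)}{t^{3/2}}\dd t=\infty,
\end{equation}
with the convention $\infty\le\infty$. Theorem \ref{main} shows that \eqref{C} is necessary for the large time approximate controllability of \eqref{1.1} in $\PB$. If $Q$ is eventually convex in $\log t$, it is also sufficient, apart from one case that we leave open, namely $\dim\X=\infty$ and $q<\kappa\le(m+1)q$. For such weights the characterization is therefore complete when $\alpha$ is irrational, when $m=0$, when $\dim\X<\infty$, and when $\kappa=\infty$. The last case includes heat equations with localized or finitely many controls.

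Three features of \eqref{C} have no counterpart for the value $x(T)$. The denominator of the order limits the admissible Kalman index. Impulses help: in finite dimensions each one raises this limit by exactly $q$. Finally, when $\kappa>1$, the memory of the phase space must fade about as fast as $e^{-\sqrt t}$, whatever $\alpha$, $p$, $\A$ and $\B$ may be. The integral in \eqref{C} also has a quantitative meaning. For finite dimensional linear systems with $m=0$ and $1<\kappa\le q$, the reciprocal of its truncation gives the accuracy available at time $T$ for compactly supported Lipschitz targets (Theorem \ref{rate}).

Section \ref{pre} contains the definitions and assumptions. In Section \ref{linear} we solve the linear problem. There we produce polynomial histories by a rescaling, which adapts to large times the way monomials are produced in \cite{DSV}, and apply Bernstein's weighted approximation. We then establish the two obstructions and the rate. Section \ref{semi} shows that \eqref{1.1} is approximately controllable in $\PB$ if and only if its linear part is. Section \ref{app} gives examples.

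\section{Preliminaries}\label{pre}

A function or distribution on $\R$ is called \emph{causal} if its support is bounded below. For $\beta\in\R$, let $\D^\beta=I^{-\beta}$ denote convolution with $t_+^{-\beta-1}/\Gamma(-\beta)$ on causal distributions. Then $\D^\beta\D^{\beta'}=\D^{\beta+\beta'}$, and $\D^1$ is differentiation. The restriction of $\D^\beta y$ to $(-\infty,t)$ depends only on that of $y$. If $\chi\in\mathrm{C}_c^\infty(\R)$ and $\beta\ge0$, then $\D^\beta\chi$ is smooth and bounded. The Caputo derivative is ${}^C\D^\alpha_{0,t}x=\D^\alpha[(x-x(0))\one_{(0,\infty)}]$.

With the probability density $\varphi_\alpha$ of \cite{AMD,ZJ}, put
\[
\K(t)=t^{\alpha-1}\widehat{\mathcal T}_\alpha(t)=\alpha t^{\alpha-1}\int_0^\infty\xi\varphi_\alpha(\xi)\mathcal{T}(t^\alpha\xi)\dd\xi\quad(t>0),\qquad \K(t)=0\quad(t\le0).
\]

\begin{lem}\label{kernel}
Let $\mathcal T(t)$ be compact for $t>0$.
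\begin{enumerate}
\item[(i)] For $t>0$, $\K(t)$ is compact and norm continuous, and $\|\K(t)\|\le Ct^{\alpha-1}e^{ct}$. Its Laplace transform is $(z^\alpha-\A)^{-1}$. If $\|\mathcal T(t)\|\le Me^{-\omega t}$ with $\omega>0$, then $\|\K(t)\|\le Ct^{\alpha-1}$ and $\int_0^\infty\|\K(t)\|\dd t\le M/\omega$.
\item[(ii)] Let $F$ be causal and locally integrable, and let $y=\K*F$. Then
\begin{equation}\label{weak}
\D^\alpha\langle y,\eta\rangle=\langle y,\A^*\eta\rangle+\langle F,\eta\rangle,\qquad\eta\in D(\A^*).
\end{equation}
If $\mathrm G\in\mathcal L(\X,\UU)$ and $\K_{\mathrm G}$ is the kernel of $\A+\B\mathrm G$, then $y=\K_{\mathrm G}*(F-\B\mathrm Gy)$.
\item[(iii)] If $\A$ is invertible, $\chi$ is a smooth causal scalar function and $v\in\X$, then
\begin{equation}\label{iter}
\K*(\chi v)=-\chi\A^{-1}v+\K*\big((\D^\alpha\chi)\A^{-1}v\big).
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
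Part (i) consists of standard consequences of the subordination formula; see \cite{Ba,ZJ}. The last bound follows from $\int_0^\infty\alpha t^{\alpha-1}\xi e^{-\omega t^\alpha\xi}\dd t=1/\omega$. In (ii) and (iii), causality allows us to assume that $F$ and $\chi$ have compact support. The Laplace transform then turns each assertion into a resolvent identity.
\end{proof}

Let $J=[0,T]$. We write $\mathrm{PC}(J;\X)$ for the space of bounded functions that are continuous on each $J_k$ and each $(t_k,\tau_k]$, with the supremum norm. Splitting the fractional integral at $\tau_k$ gives, for $s>\tau_k$,
\[
{}^C\D^\alpha_{0,s}x(s)=\D^\alpha[x\one_{(\tau_k,\infty)}](s)-\mathcal M_kx(s),
\]
where
\[
\mathcal M_kx(s)=\frac1{\Gamma(1-\alpha)}\left[s^{-\alpha}x(0)+\alpha\int_0^{\tau_k}(s-\sigma)^{-1-\alpha}x(\sigma)\dd\sigma\right].
\]
Note that
\begin{equation}\label{Mbound}
\|\mathcal M_kx(s)\|\le\frac{(s-\tau_k)^{-\alpha}}{\Gamma(1-\alpha)}\sup_{[0,\tau_k]}\|x\|.
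\end{equation}
We abbreviate $F_x(s)=f(s,x(s),x_{\rho(s,x_s)})$.

\begin{Def}[Mild solution]\label{mild}
Let $u\in\mathrm L^\infty(J;\UU)$. A function $x:(-\infty,T]\to\X$ is a \emph{mild solution} of \eqref{1.1} if $x_0=\psi$, $x|_J\in\mathrm{PC}(J;\X)$, $x(t)=h_k(t,x(t_k))$ on $(t_k,\tau_k]$ for $1\le k\le m$, and
\[
x(t)=\int_{\tau_k}^t\K(t-s)\big[\B u(s)+F_x(s)+\mathcal M_kx(s)\big]\dd s,\qquad t\in J_k,\ 0\le k\le m.
\]
\end{Def}

On $J_0$ this is the usual formula. After an impulse, several inequivalent formulas are in use, and ours differs from \cite[Definition 2.6]{AMD}. We use it because it is obtained directly from the derivative in \eqref{1.1}. All statements about impulses below refer to Definition \ref{mild}.

\subsection{Phase space}
Fix $1\le p<\infty$ and a nondecreasing function $Q:[0,\infty)\to[0,\infty)$ with $e^{-Q}$ integrable. Let $\mathrm L^p_Q$ be the space of strongly measurable $\phi:(-\infty,0]\to\X$ with
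\[
\|\phi\|_Q=\left(\int_0^\infty e^{-Q(t)}\|\phi(-t)\|^p\dd t\right)^{1/p}<\infty .
\]
We take $\PB=\X\times\mathrm L^p_Q$ with $\|\phi\|_\PB=\|\phi(0)\|+\|\phi\|_Q$. This is the space of \cite[Example 2.8]{AMD} with $r=0$, with the present value included in the norm. The functions $\chi v$, with $\chi\in\mathrm C_c^\infty(\R)$ and $v\in D(\A)$, span a dense subspace of $\PB$. Put
\[
\Lambda(T)=1+\int_1^TQ(t)t^{-3/2}\dd t,\qquad1\le T\le\infty.
\]
We call $Q$ \emph{regular} if $s\mapsto Q(e^s)$ is convex for large $s$.

\begin{lem}\label{bern}
If $Q$ is regular and $\Lambda(\infty)=\infty$, then $Q(t)/\log t\to\infty$, and the polynomials with coefficients in $\X$ are dense in $\PB$.
\end{lem}
\begin{proof}
By convexity $Q(t)/\log t$ has a limit, and a finite limit would give $\Lambda(\infty)<\infty$. In particular $e^{-Q/2}$ is integrable.

We use the following classical solution of Bernstein's problem (\cite{Ca}, \cite[Chapter VI]{Ko}). Let $W\ge1$ be even and continuous on $\R$, let $\log W(e^s)$ be convex, and let $\int_\R(1+\sigma^2)^{-1}\log W(\sigma)\dd\sigma=\infty$. Then every continuous function with compact support is a limit of polynomials in the norm $\sup|\cdot|/W$.

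Apply this to $\chi(-\sigma^2)$, with $\log W(\sigma)=\max\{Q(\sigma^2),Q(t_*)\}/(2p)$ and $t_*$ large. Taking even parts, we obtain polynomials $P_i$ with $\sup_{t\ge0}e^{-Q(t)/(2p)}|\chi(-t)-P_i(-t)|\to0$. Hence $P_iv\to\chi v$ in $\PB$.
\end{proof}

As in \cite{AMD}, the initial history must admit backward translation. We call $\psi\in\PB$ \emph{admissible} if $s\mapsto\psi_s$ is continuous from $(-\infty,0]$ to $\mathrm L_Q^p$. Every bounded $\psi$ is admissible.

\subsection{Kalman index and assumptions}
Let $\lambda$ exceed the growth bound of $\mathcal T$. For $k\in\mathbb N\cup\{\infty\}$, let $E_k$ be the closed span of the vectors $(\lambda-\A)^{-j}\B b$, where $b\in\UU$ and $j$ is an integer with $1\le j\le k$.

\begin{Ass}\label{ass}\leavevmode
\begin{enumerate}
\item[(H0)] $E_\infty=\X$.
\item[(H1)] $\mathcal T(t)$ is compact for $t>0$.
\item[(H2)] The function $f:[0,\infty)\times\X\times\mathrm L^p_Q\to\X$ is continuous and $\|f\|\le N$. The function $\rho:[0,\infty)\times\PB\to\R$ is continuous and $\rho(t,\phi)\le t$.
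\item[(H3)] Each $h_k:[t_k,\tau_k]\times\X\to\X$ is bounded and continuous.
\end{enumerate}
\end{Ass}

By analyticity of the resolvent, $E_\infty$ is the closed span of the ranges of $(\mu-\A)^{-1}\B$ for all large $\mu$. Thus (H0) is the usual condition for the approximate controllability of the linear part: if $\B^*\mathcal T(t)^*x^*=0$ for all $t\ge0$, then $x^*=0$. The \emph{Kalman index} is
\[
\kappa=\min\{k\in\mathbb N\cup\{\infty\}:E_k=\X\}.
\]

\begin{lem}\label{kalman}
Let (H0) and (H1) hold.
\begin{enumerate}
\item[(i)] For finite $k$, we have $\kappa>k$ if and only if there is $0\ne\eta\in D(\A^{*k})$ with $\B^*\A^{*j}\eta=0$ for $0\le j<k$. For such $\eta$, the vectors $\eta$ and $\A^*\eta$ are linearly independent.
\item[(ii)] Replacing $\A$ by $\A+\B\mathrm G$, with $\mathrm G\in\mathcal L(\X,\UU)$, preserves (H0), (H1) and $\kappa$.
\item[(iii)] For some such $\mathrm G$, the semigroup of $\A+\B\mathrm G$ is exponentially stable.
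\end{enumerate}
\end{lem}
\begin{proof}
(i) A functional $x^*$ annihilates $E_k$ if and only if $\eta=(\lambda-\A^*)^{-k}x^*$ has the stated properties. An eigenvector of $\A^*$ in $\ker\B^*$ would annihilate $E_\infty$.

(ii) Bounded perturbations preserve compactness \cite[Chapter 3]{P}. For large $\mu$, the operators $(\mu-\A)^{-1}\B$ and $(\mu-\A-\B\mathrm G)^{-1}\B$ have the same range, so (H0) is preserved. For $\eta$ as in (i) we have $(\A+\B\mathrm G)^{*j}\eta=\A^{*j}\eta$ for $j\le k$. By symmetry, $\kappa$ is preserved.

(iii) This is the argument of \cite{Tr}. By compactness, $\X$ is the direct sum of a finite dimensional spectral subspace $\X_u$, with projection $\Pi$, and an invariant subspace on which $\mathcal T$ is exponentially stable. By (H0) the pair $(\A|_{\X_u},\Pi\B)$ is controllable, so it has a stabilizing feedback $\mathrm G_u$. For $\mathrm G=\mathrm G_u\Pi$ the closed loop is block triangular, with exponentially stable diagonal blocks.
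\end{proof}

\begin{Def}\label{defAC}
Let $\mathfrak R(T,\psi)$ be the set of histories $x_T$ of all mild solutions of \eqref{1.1}, for all controls. The system is \emph{approximately controllable in $\PB$} if
\[
\lim_{T\to\infty}\dist_\PB\big(\phi,\mathfrak R(T,\psi)\big)=0
\]
for every admissible $\psi$ and every $\phi\in\PB$.
\end{Def}

Large times are unavoidable here, since the control cannot change $x_T$ on $(-\infty,-T]$. As in \cite{AMD}, mild solutions need not be unique.

\begin{rem}\label{stable}
By Lemma \ref{kernel}(ii), the substitution $u=\mathrm Gx+v$ shows that $\A$ and $\A+\B\mathrm G$ give the same set of mild solutions. By Lemma \ref{kalman} we may therefore assume, and \emph{we assume from now on, that $\mathcal T$ is exponentially stable}. We take $\lambda=0$ in the definition of $E_k$. The function
\begin{equation}\label{eps}
\epsilon(t)=\int_0^t\|\K(t-s)\|s^{-\alpha}\dd s
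\end{equation}
is then bounded and tends to $0$ as $t\to\infty$. Both facts follow from Lemma \ref{kernel}(i), the second after splitting the integral at $s=1$.
\end{rem}

\section{Linear Control Problem}\label{linear}

Throughout this section (H0) and (H1) hold, and we take $f=0$, $h_k=0$, $\psi=0$ and $t_{m+1}=\infty$ in \eqref{1.1}. Controls are set equal to zero outside $\bigcup_kJ_k$. A bounded control $u$ gives a unique mild solution $x^u$, which is bounded by \eqref{Mbound} and \eqref{eps}. Put
\[
\mathfrak R_T=\{x^u_T:u\in\mathrm L^\infty(0,\infty;\UU)\},\qquad \LL=\Big\{\phi\in\PB:\lim_{T\to\infty}\dist_\PB(\phi,\mathfrak R_T)=0\Big\}.
\]
Then $\LL$ is a closed subspace, and we must decide when $\LL=\PB$. Using controls that start after the last impulse, we see that
\begin{equation}\label{free}
(\K*\B u)|_{(-\infty,0]}\in\LL\quad\text{for every bounded causal }u.
\end{equation}

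We first rewrite the impulses as a force. Given $x=x^u$, define $\nu=0$ outside the impulse intervals and
\begin{equation}\label{nu}
\nu(s)=-\frac{\alpha}{\Gamma(1-\alpha)}\int_0^{t_k}(s-\sigma)^{-1-\alpha}x(\sigma)\dd\sigma,\qquad s\in(t_k,\tau_k].
\end{equation}
This function is integrable, and it equals $\D^\alpha[x\one_{(-\infty,t_k)}]$ on $(t_k,\tau_k)$.

\begin{lem}\label{force}
For $\eta\in D(\A^*)$ we have, on $\R$,
\begin{equation}\label{global}
\D^\alpha\langle x,\eta\rangle=\langle x,\A^*\eta\rangle+\langle\B u+\nu,\eta\rangle .
\end{equation}
Consequently $x=\K*(\B u+\nu)$ almost everywhere.
\end{lem}
\begin{proof}
Let $a^k=\langle x,\eta\rangle\one_{J_k}$. By \eqref{weak}, on $(-\infty,t_{k+1})$,
\[
\D^\alpha a^k=\big(\langle x,\A^*\eta\rangle+\langle\B u+\mathcal M_kx,\eta\rangle\big)\one_{J_k}.
\]
For $s>t_{k+1}$ we have $\D^\alpha a^k(s)=-\frac\alpha{\Gamma(1-\alpha)}\int_{J_k}(s-\sigma)^{-1-\alpha}a^k(\sigma)\dd\sigma$. There is no singular part at $t_{k+1}$, because $I^{1-\alpha}a^k$ is continuous. Now sum over $k$. On $J_k$ the earlier intervals contribute $-\langle\mathcal M_kx,\eta\rangle$, and on the impulse intervals they contribute $\langle\nu,\eta\rangle$. This gives \eqref{global}. The last assertion follows by the Laplace transform.
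\end{proof}

Suppose that $Q(t)/\log t\to\infty$, so that $\PB$ contains all polynomials. We call $v\in\X$ \emph{attainable} if, for each $k\ge0$, the space $\LL$ contains a polynomial of the form $\theta^kv$ plus terms of degree less than $k$. If the attainable vectors span a dense subspace of $\X$, then $\LL$ contains all polynomials, by induction on the degree.

\begin{lem}\label{slow}
Let $Q(t)/\log t\to\infty$. Then $\A^{-j}\B b$ is attainable for every $b\in\UU$ and every integer $j$ with $1\le j\le q$.
\end{lem}
\begin{proof}
The functionals $\chi\mapsto\D^\beta\chi(0)$, $\beta\ge0$, are linearly independent on $\mathrm C_c^\infty(\R)$. Indeed, for $\chi$ supported in $(-\infty,0)$,
\[
\D^\beta\chi(0)=\frac1{\Gamma(-\beta)}\int_0^\infty s^{-1-\beta}\chi(-s)\dd s .
\]
Since distinct powers are independent, a linear relation can involve only integers $\beta$. The derivatives at $0$ are independent as well.

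Fix integers $0\le j_0<q$ and $k_0\ge0$, and put $\beta_0=j_0\alpha+k_0$. Choose $\chi$ with $\D^{\beta_0}\chi(0)=1$ and with $\D^\beta\chi(0)=0$ for the finitely many numbers $\beta=j\alpha+k<\beta_0$, where $j,k\ge0$ are integers. Let $\chi_R(\theta)=R^{\beta_0}\chi(\theta/R)$, and let $l$ be the least integer with $l\alpha>\beta_0$. Iterating \eqref{iter} gives
\[
y_R:=-\K*(\chi_R\B b)=\sum_{j=0}^{l-1}(\D^{j\alpha}\chi_R)\A^{-j-1}\B b-\K*\big((\D^{l\alpha}\chi_R)\A^{-l}\B b\big).
\]
The last term is $O(R^{\beta_0-l\alpha})$ uniformly. For $\beta=j\alpha\le\beta_0$, put $k=\lfloor\beta_0-\beta\rfloor$. Taylor's formula gives
\begin{equation}\label{taylor}
R^{\beta_0-\beta}(\D^\beta\chi)(\theta/R)=\one_{\{\beta+k=\beta_0\}}\frac{\theta^k}{k!}+O\big(R^{\beta_0-\beta-k-1}|\theta|^{k+1}\big).
\end{equation}
The left side is $\D^\beta\chi_R(\theta)$, and the exponent of $R$ in the error is negative. Hence, as $R\to\infty$,
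\[
y_R\longrightarrow\sum_{j\alpha+k=\beta_0}\frac{\theta^k}{k!}\A^{-j-1}\B b\quad\text{in }\PB.
\]
By \eqref{free} the limit belongs to $\LL$. If a pair $(j,k)\ne(j_0,k_0)$ occurs in the sum, then $q$ is finite and divides $j-j_0$. Since $j_0<q$, we get $j>j_0$ and $k<k_0$. Thus $\A^{-j_0-1}\B b$ is attainable.
\end{proof}

The next lemma gains further directions by controlling the system before the impulses.

\begin{lem}\label{gain}
Let $Q(t)/\log t\to\infty$, let $\dim\X<\infty$, and let $\alpha=n/q$ in lowest terms. Then $\A^{-j}\B b$ is attainable for every $b\in\UU$ and $1\le j\le(m+1)q$.
\end{lem}
\begin{proof}
We use controls supported in $[0,\tau_m+1]$. Then $F=\B u+\nu$ has compact support, and its Laplace transform $\widehat F$ is entire. For a polynomial $\mathbf v(z)=\sum_i v_iz^i$ with coefficients in $\X$ and an $\X^*$-valued distribution $P$, write
\[
\mathbf v[P]=\sum_i\langle v_i,(-\partial)^iP\rangle .
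\]
Let $\Xi(z)$ be the adjugate of $z^n-\A^q$ and let $\delta(z)$ be its determinant. Then $\Xi(z)$ commutes with $\A$, and
\begin{equation}\label{adj}
\delta(z)(z^\alpha-\A)^{-1}=\sum_{j=0}^{q-1}z^{(q-1-j)\alpha}\A^j\Xi(z).
\end{equation}

\smallskip\noindent\textbf{Step (1):} \emph{The adjoint functions.} Let $P$ be an $\X^*$-valued polynomial with $\int\langle F,P\rangle\dd s=0$ for all the above controls. Put $P_m=P$. For $k=m,\dots,1$, define on $(-\infty,t_k)$
\[
g_k(\sigma)=\frac\alpha{\Gamma(1-\alpha)}\int_{t_k}^{\tau_k}\frac{P_k(s)\dd s}{(s-\sigma)^{1+\alpha}},\qquad
\omega_k(s)=\int_s^{t_k}\K(\sigma-s)^*g_k(\sigma)\dd\sigma,
\]
and $P_{k-1}=P_k-\omega_k$. The functions $\K(t)$ and $g_k(t_k-t)$ extend holomorphically to $\operatorname{Re}t>0$, where they are $O(|t|^{\alpha-1})$ and $O(|t|^{-\alpha})$ on bounded sets. These bounds also hold on the whole positive axis. So $\omega_k$ is bounded and real analytic, and $P_k$ is real analytic on $(-\infty,t_{k+1})$.

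By \eqref{nu}, Lemma \ref{force} and Fubini's theorem,
\[
\int_{t_k}^{\tau_k}\langle\nu,P_k\rangle\dd s=-\int_0^{t_k}\langle x,g_k\rangle\dd\sigma=-\int_0^{t_k}\langle F,\omega_k\rangle\dd s.
\]
Therefore $\int_0^{\tau_k}\langle F,P_k\rangle\dd s=\int_0^{t_k}\langle F,P_{k-1}\rangle\dd s$, and
\[
0=\int\langle F,P\rangle\dd s=\sum_{k=0}^m\int_{J_k}\langle\B u,P_k\rangle\dd s .
\]
By analyticity, $\B^*P_k=0$ on $(-\infty,t_{k+1})$ for $0\le k\le m$.

\smallskip\noindent\textbf{Step (2):} \emph{If $1\le k\le m$ and $\mathbf v[P_k]=\mathbf v[P_{k-1}]=0$, then $(\A^j\Xi\mathbf v)[P_k]=0$ for $0\le j<q$.} Let $\tilde\omega$ equal $\omega_k$ on $(-\infty,t_k)$, $P_k$ on $(t_k,\tau_k)$, and $0$ on $(\tau_k,\infty)$. By hypothesis $\mathbf v[\tilde\omega]$ is supported in $\{t_k,\tau_k\}$.

Let $\D^\alpha_-$ be the time reflection of $\D^\alpha$. On $(-\infty,t_k)$ we have $\D_-^\alpha\omega_k=\A^*\omega_k+g_k$ and $\D^\alpha_-[P_k\one_{(t_k,\tau_k)}]=-g_k$. Hence $\Theta=\D^\alpha_-\tilde\omega-\A^*\tilde\omega$ is supported in $[t_k,\tau_k]$. Apply the transform $y^\vee(z)=\int e^{zs}y(s)\dd s$, $\operatorname{Re}z>0$. It gives $\tilde\omega^\vee=(z^\alpha-\A^*)^{-1}\Theta^\vee$, so by \eqref{adj}
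\[
\delta(z)\big(\mathbf v[\tilde\omega]\big)^\vee(z)=\sum_{j=0}^{q-1}z^{(q-1-j)\alpha}\big((\A^j\Xi\mathbf v)[\Theta]\big)^\vee(z).
\]
All the transforms in this identity are entire. Continuation around $0$ multiplies the $q$ powers of $z$ by distinct constants, so these powers are linearly independent over the entire functions. Consequently $(\A^j\Xi\mathbf v)[\Theta]=0$ for $j<q-1$, and $(\A^{q-1}\Xi\mathbf v)[\Theta]=\delta(-\partial)\mathbf v[\tilde\omega]$. Thus $\mathbf w[\Theta]=0$ on $(t_k,\tau_k)$ for each $\mathbf w=\A^j\Xi\mathbf v$ with $0\le j<q$.

Expand $P_k(s)=\sum_{l\ge0}\xi_l(\tau_k-s)^l/l!$ near $\tau_k$. Just to the left of $\tau_k$,
\[
\Theta(s)=\sum_{l\ge0}\xi_l\frac{(\tau_k-s)^{l-\alpha}}{\Gamma(l+1-\alpha)}-\A^*P_k(s).
\]
The non-integer powers in $\mathbf w[\Theta]$ must cancel among themselves. For $l\ge0$ this gives $\sum_i\langle w_i,\xi_{l+i}\rangle=0$. Hence all derivatives of $\mathbf w[P_k]$ vanish at $\tau_k$, and the claim follows by analyticity.

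\smallskip\noindent\textbf{Step (3):} \emph{Prescribing the moments of $F$.} By Steps (1) and (2) and induction on $r$,
\[
(\A^j\Xi^r\B b)[P_k]=0\qquad\text{for }0\le r\le k\le m,\ 0\le j\le r(q-1).
\]
Fix $0\le i\le mq$, and take $r=\lceil i/q\rceil$ and $\mathbf v=\A^{rq-i}\Xi^r\B b$. Then $\mathbf v(0)=c\A^{-i}\B b$ with $c\neq0$, and $\mathbf v[P]=0$ for every $P$ as in Step (1).

Every linear functional of the first $L$ Taylor coefficients of $\widehat F$ at $0$ has the form $\int\langle F,P\rangle\dd s$ with $\deg P<L$. Its value on the Taylor coefficients of $z^l\mathbf v(z)$ is $(-\partial)^l\mathbf v[P](0)$. By finite dimensional duality, for all $l\ge0$ and all $L$ there is thus a control with
\begin{equation}\label{jet}
\widehat F(z)=z^l\mathbf v(z)+O(|z|^L),\qquad z\to0.
\end{equation}

\smallskip\noindent\textbf{Step (4):} \emph{Passage to large times.} Fix $1\le j_0<q$ and $k_0\ge0$. Then $\beta_0=j_0\alpha+k_0$ is not an integer. Near $0$,
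\[
(z^\alpha-\A)^{-1}\mathbf v(z)=-\sum_{j\ge0}z^{j\alpha}\A^{-j-1}\mathbf v(z)=\sum_\beta c_\beta z^\beta,
\]
where $\beta$ runs over the nonnegative multiples of $1/q$. As in Lemma \ref{slow}, $(j-j_0)\alpha\in\mathbb Z$ forces $j\ge j_0$. Hence $c_{\beta_0-k}=0$ for $k>k_0$, and $c_{\beta_0-k_0}=-\A^{-j_0-1}\mathbf v(0)$.

Let $x^{l}$ be the solution given by \eqref{jet} with $L\ge l+\beta_0+1$. For $t>\tau_m+1$, invert its Laplace transform $(z^\alpha-\A)^{-1}\widehat F(z)$ along the rays $\arg z=\pm\theta_0$, where $\frac\pi2<\theta_0<\min\{\pi,\frac\pi{2\alpha}\}$. On these rays the transform differs from $\sum_{\beta\le\beta_0}c_\beta z^{\beta+l}$ by at most $C|z|^{l+\beta_0+1/q}e^{(\tau_m+1)|\operatorname{Re}z|}$. Hankel's formula therefore gives
\[
x^{l}(t)=\sum_{\beta\le\beta_0}c_\beta\frac{t^{-1-\beta-l}}{\Gamma(-\beta-l)}+O\big(t^{-1-l-\beta_0-1/q}\big),\qquad t\to\infty.
\]
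Let $\chi$ be a finite linear combination of the derivatives of the Dirac mass at $-1$, the $l$-th derivative having coefficient $a_l$. For $s>-1$,
\[
\D^\beta\chi(s)=\sum_la_l\frac{(1+s)^{-1-\beta-l}}{\Gamma(-\beta-l)},\qquad\text{so}\qquad
\D^\beta\chi(0)=\frac1{\Gamma(-\beta)}\sum_la_l\prod_{h=1}^l(-\beta-h).
\]
The last sum is an arbitrary polynomial in $\beta$. We can thus arrange $\D^{\beta_0}\chi(0)=1$, and $\D^\beta\chi(0)=0$ for all multiples $\beta$ of $1/q$ in $[0,\beta_0)$.

The function $x=\sum_la_lT^{\beta_0+1+l}x^{l}$ is a solution, and for $-T/2\le\theta\le0$,
\[
x(T+\theta)=\sum_{\beta\le\beta_0}c_\beta T^{\beta_0-\beta}(\D^\beta\chi)(\theta/T)+O(T^{-1/q}).
\]
In this range \eqref{taylor} applies with $R=T$. The range $\theta<-T/2$ is negligible in $\PB$, since $\sup\|x\|$ is bounded by a power of $T$ and $Q(t)/\log t\to\infty$. Hence $x_T\to\sum_{k\le k_0}c_{\beta_0-k}\theta^k/k!$ in $\PB$, and $\A^{-j_0-1-i}\B b$ is attainable. The numbers $j_0+1+i$ cover $2,\dots,(m+1)q$, and Lemma \ref{slow} supplies $\A^{-1}\B b$.
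\end{proof}

We turn to the obstructions. The first shows that the count $(m+1)q$ cannot be improved in any Banach space.

\begin{lem}\label{arith}
If $\alpha=n/q$ in lowest terms and $\kappa>(m+1)q$, then $\LL\ne\PB$.
\end{lem}
\begin{proof}
Put $L=(m+1)q$, and take $\eta$ from Lemma \ref{kalman}(i) with $k=L$. For $x=x^u$, let $a_j=\langle x,\A^{*j}\eta\rangle$ for $j\le L$, and $\nu_j=\langle\nu,\A^{*j}\eta\rangle$ for $j<L$. Let $\nu_j^k$ be the part of $\nu_j$ on $(t_k,\tau_k]$. For any such indexed family write $\Delta a_j=\D^na_j-a_{j+q}$. By \eqref{global} we have $\D^\alpha a_j-a_{j+1}=\nu_j$, and telescoping gives
\begin{equation}\label{tele}
\Delta a_j=\sum_{i=0}^{q-1}\D^{i\alpha}\nu_{j+q-1-i},\qquad j+q\le L.
\end{equation}

Say that a distribution depending linearly on $u$ has \emph{finite rank} on an open set if its restrictions to that set form a finite dimensional space. Suppose that its order is bounded independently of $u$. Then finite rank outside a finite set implies finite rank on $\R$, because the distributions of bounded order supported in a finite set form a finite dimensional space. We prove the following statements by induction:
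\begin{enumerate}
\item[$(\mathrm a_k)$] $\Delta^{k+1}a_j$ has finite rank on $(-\infty,t_{k+1})$ if $j+(k+1)q\le L$;
\item[$(\mathrm b_k)$] $\Delta^k\nu^k_j$ has finite rank on $\R$ if $j+kq<L$.
\end{enumerate}
On $(-\infty,t_{k+1})$ we have $\nu_j=\nu_j^1+\dots+\nu_j^k$. Applying $\Delta^k$ to \eqref{tele} and using causality, we see that $(\mathrm b_1),\dots,(\mathrm b_k)$ imply $(\mathrm a_k)$. In particular $(\mathrm a_0)$ holds. If $(\mathrm a_k)$ holds with $k<m$, then $\Delta^{k+1}(a_j\one_{(-\infty,t_{k+1})})$ has finite rank on $\R$, and so does its image under $\D^\alpha$. This image equals $\Delta^{k+1}\nu_j^{k+1}$ on $(t_{k+1},\tau_{k+1})$, and the latter vanishes outside the closure of that interval. So $(\mathrm b_{k+1})$ holds.

By $(\mathrm a_m)$, the distributions $\Delta^{m+1}a_0$ lie in a fixed finite dimensional space $Y$. Fix a subspace $Z\subset\mathrm C_c^\infty(-1,0)$ with $\dim Z=\dim Y+1$. For $\gamma\in Z$ define $\ell^\gamma\in\PB^*$ by
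\[
\ell^\gamma(\phi)=\int_{-1}^0\Big\langle\phi(\theta),\big((-\partial)^n-\A^{*q}\big)^{m+1}(\gamma\eta)(\theta)\Big\rangle\dd\theta .
\]
If $\gamma\ne0$ then $\ell^\gamma\ne0$. Indeed, pairing with a vector $v$ such that $\langle v,\eta\rangle=1$ yields a nonzero constant coefficient differential operator applied to the compactly supported function $\gamma$.

For each $T$, choose a unit vector $\gamma^T\in Z$ such that $\gamma^T(\cdot-T)$ annihilates $Y$. Then $\ell^{\gamma^T}$ vanishes on $\mathfrak R_T$. Along a sequence $T\to\infty$ we have $\gamma^T\to\gamma\ne0$, and $\ell^\gamma$ vanishes on $\LL$.
\end{proof}

The second obstruction needs a function that decays together with its fractional integral. Its construction from an outer function is classical in method (see \cite{Ga,Ko}, and compare \cite{LL}). For the rate we also need the lower bound \eqref{osc}.

\begin{lem}\label{test}
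Let $W:[0,\infty)\to[0,\infty)$ be nondecreasing, and suppose that $L=1+\int_4^\infty W(t)t^{-3/2}\dd t$ is finite. There is a real function $\gamma$, vanishing on $(-\infty,0)$, such that
\begin{equation}\label{decay}
|\gamma(t)|+|I^\alpha\gamma(t)|\le Ce^{W(4)}(1+t)^{\alpha-2}e^{-W(t)},\qquad t>0.
\end{equation}
Moreover, there is a $1$-Lipschitz function $\chi$ supported in $[0,1]$ with
\begin{equation}\label{osc}
\int_0^1\gamma(t)\chi(t)\dd t\ge c/L.
\end{equation}
The constants $c,C>0$ depend only on $\alpha$.
\end{lem}
\begin{proof}
Let $V(s)=W(s^2)+4\log|s|$ for $|s|>2$, and $V(s)=0$ otherwise. For $\operatorname{Im}\zeta>0$ put
\[
\vartheta(\zeta)=\frac{2\zeta}\pi\int_2^\infty\frac{V(s)}{s^2-\zeta^2}\dd s.
\]
The imaginary part of $\vartheta$ is the Poisson integral of $V$. Since $V(s)\ge4\log|s+i|-C$, we get $|e^{i\vartheta(\zeta)}|\le C|\zeta+i|^{-4}$. The function $g(w)=e^{i\vartheta(\sqrt w)}$ is therefore holomorphic in the upper half-plane, with $|g(w)|\le C(1+|w|)^{-2}$. Its boundary values are real on $(-\infty,0)$, and $|g(t)|=e^{-V(\sqrt t)}$ for almost every $t>0$. Put $\gamma=\operatorname{Im}g$ on $\R$, modified on a null set if necessary.

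For real $t$, the function $(w-t)^{\alpha-1}g(w)$ belongs to the Hardy space $H^1$, so its integral over $\R$ is zero. That is,
\[
\int_{-\infty}^t(t-s)^{\alpha-1}g(s)\dd s=e^{-i\pi\alpha}\int_t^\infty(s-t)^{\alpha-1}g(s)\dd s.
\]
The imaginary part of the left side is $\Gamma(\alpha)I^\alpha\gamma(t)$. Since $|g(s)|\le Ce^{W(4)}(1+s)^{-2}e^{-W(t)}$ for almost every $s\ge t>0$, we obtain \eqref{decay}.

On $[0,1]$ the function $\vartheta$ is real and smooth, and
\[
\vartheta'(\zeta)=\frac2\pi\int_2^\infty V(s)\frac{s^2+\zeta^2}{(s^2-\zeta^2)^2}\dd s
\]
lies between two positive absolute multiples of $L$. Also $\gamma(t)=\sin\vartheta(\sqrt t)$ there. For a small absolute constant $c_1$, the function $\chi(t)=c_1L^{-1}t(1-t)\gamma(t)\one_{[0,1]}(t)$ is $1$-Lipschitz. Taking $\vartheta$ as the variable of integration and using $L\ge1$, we find $\int_{1/4}^{3/4}\sin^2\vartheta(\zeta)\dd\zeta\ge c$. This gives \eqref{osc}.
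\end{proof}

If $\kappa>1$, Lemma \ref{kalman}(i) provides $\eta\in D(\A^*)\cap\ker\B^*$ such that $\eta$ and $\A^*\eta$ are independent. For a bounded function $\gamma$ vanishing on $(-\infty,0)$, put
\[
\ell_\gamma(\phi)=\int_0^\infty\big\langle\phi(-t),\gamma(t)\eta-I^\alpha\gamma(t)\A^*\eta\big\rangle\dd t .
\]
By \eqref{global} we have $\langle x,\eta\rangle=I^\alpha(\langle x,\A^*\eta\rangle+\langle\nu,\eta\rangle)$ for $x=x^u$. Convolving with $\gamma$ gives
\begin{equation}\label{pair}
\ell_\gamma(x_T)=\int_0^TI^\alpha\gamma(T-s)\langle\nu(s),\eta\rangle\dd s.
\end{equation}

\begin{lem}\label{weight}
If $\kappa>1$ and $\Lambda(\infty)<\infty$, then $\LL\ne\PB$.
\end{lem}
\begin{proof}
Apply Lemma \ref{test} with $W(t)=Q(t+\tau_m+2)$, and put $\gamma_1=\gamma*\one_{[0,1]}\ne0$ and $\varphi=I^\alpha\gamma_1$. By \eqref{decay}, $\ell_{\gamma_1}$ is a nonzero element of $\PB^*$. Moreover, for large $T$,
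\[
|\varphi(T-s)|+|\varphi'(T-s)|\le CT^{\alpha-2}e^{-Q(T)},\qquad0\le s\le\tau_m+1.
\]
In \eqref{pair} we may insert a smooth cutoff that equals $1$ on $[0,\tau_m]$ and $0$ beyond $\tau_m+1$. Write $\langle\nu,\eta\rangle=(I^{1-\alpha}\langle x,\eta\rangle)'-\langle x,\A^*\eta\rangle$ and integrate by parts. We obtain
\[
|\ell_{\gamma_1}(x_T)|\le CT^{\alpha-2}e^{-Q(T)}\int_0^{\tau_m+1}\|x(s)\|\dd s\le CT^{\alpha-2}\|x_T\|_\PB,
\]
with $C$ independent of $T$ and $u$. Hence $\ell_{\gamma_1}$ vanishes on $\LL$.
\end{proof}

We now measure the error at a finite time. For $r\ge1$, let $\mathrm{Lip}_r$ be the set of $1$-Lipschitz histories that vanish on $(-\infty,-r]$, and put
\[
\mathcal E_r(T)=\sup_{\phi\in\mathrm{Lip}_r}\dist_\PB(\phi,\mathfrak R_T).
\]
The next theorem does not require $Q$ to be regular.

\begin{theorem}\label{rate}
Let (H0) and (H1) hold, and let $m=0$ and $r\ge1$. There are constants $c,C>0$ such that the following hold for all $T\ge5$.
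\begin{enumerate}
\item[(i)] If $\kappa>1$, then $\mathcal E_r(T)\ge c/\Lambda(5T)$.
\item[(ii)] If $\dim\X<\infty$ and $\kappa\le q$, then $\mathcal E_r(T)\le C/\Lambda(T/5)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Lemma \ref{test} with $W(t)=Q(\min\{t,T\})$. Since
\[
\int_T^\infty W(t)t^{-3/2}\dd t=2Q(T)T^{-1/2}\le2\int_T^{4T}Q(t)t^{-3/2}\dd t,
\]
we have $L\le2\Lambda(5T)$. Choose a unit vector $v$ with $\langle v,\eta\rangle>0$ and $\langle v,\A^*\eta\rangle=0$. Then $\phi(\theta)=\chi(-\theta)v$ belongs to $\mathrm{Lip}_r$. If $y\in\mathfrak R_T$, then $\ell_\gamma(y)=0$ by \eqref{pair}, and $\phi-y$ is supported in $[-T,0]$. Since $W=Q$ on $[0,T]$, \eqref{decay} and \eqref{osc} give
\[
c/L\le\ell_\gamma(\phi)=\ell_\gamma(\phi-y)\le C\|\phi-y\|_\PB .
\]

(ii) Let $d=\dim\X$. By the Hahn--Banach theorem, it suffices to bound $|\ell(\phi)|$ for $\phi\in\mathrm{Lip}_r$ and for $\ell\in\PB^*$ with $\|\ell\|\le1$ and $\ell|_{\mathfrak R_T}=0$. All constants below are independent of $\phi$, $\ell$ and $T$.

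\smallskip\noindent\textbf{Step (1):} \emph{Reduction to a scalar relation.} Feedback does not change $\mathfrak R_T$. By Brunovsk\'y's theorem \cite{Br}, a feedback and a change of coordinates split the system into chains of integrators of length at most $\kappa$, each with its own scalar input. Stability is not used in this part. Consider one chain, of length $k\le\kappa$. Its state is $(I^\alpha u,\dots,I^{k\alpha}u)$. On the corresponding coordinates,
\[
\ell(\phi)=\sum_{j=1}^k\int_{[0,\infty)}\phi_j(-t)\dd\mu_j(t),
\]
where the real measures $\mu_j$ satisfy, for Borel functions $w\ge0$,
\begin{equation}\label{mu}
\int w\dd|\mu_j|\le Cw(0)+C\left(\int_0^\infty w^pe^{-Q}\dd t\right)^{1/p}.
\end{equation}
The condition $\ell|_{\mathfrak R_T}=0$ gives $\sum_jI^{j\alpha}\mu_j=0$ on $(0,T)$. Fix $\beta\in(0,1)$ such that none of the numbers $\beta_j=\beta+j\alpha$ is an integer. Applying $I^{1+\beta}$, we get
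\begin{equation}\label{rel}
\sum_{j=1}^k\frac1{\Gamma(\beta_j+1)}\int_{[0,t]}(t-s)^{\beta_j}\dd\mu_j(s)=0,\qquad0<t\le T.
\end{equation}
The numbers $e^{2\pi i\beta_j}$ are distinct, because $k\le q$.

\smallskip\noindent\textbf{Step (2):} \emph{Truncated moments are small.} Let $1\le R\le T/4$. For $|\zeta|<1$ and $\operatorname{Re}z>0$ put
\[
H_j(\zeta)=\frac{R^{\beta_j}}{\Gamma(\beta_j+1)}\int_{[0,R]}\Big(1-\frac{\zeta s}R\Big)^{\beta_j}\dd\mu_j(s),\qquad
\Psi(z)=\sum_{j=1}^ke^{\beta_jz}H_j(e^{-z}).
\]
On the rectangle $0<\operatorname{Re}z<2$, $|\operatorname{Im}z|<2\pi(k+1)$, we have $|\Psi|\le CR^{d+2}$. For real $z\in[\frac12,1]$, use \eqref{rel} with $t=Re^z$, and then \eqref{mu}. This gives
\[
|\Psi(z)|\le CR^{d+1}\sum_j|\mu_j|((R,4R])\le CR^{d+2}e^{-Q(R)/p}.
\]
Apply the two-constants theorem in the rectangle slit along $[\frac12,1]$. There is $a\in(0,\frac1{2p}]$, independent of $R$, such that
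\[
|\Psi(1+iy)|\le CR^{d+2}e^{-aQ(R)},\qquad0\le y\le2\pi k.
\]
The values $\Psi(z+2\pi il)$, $0\le l<k$, determine the terms $e^{\beta_jz}H_j(e^{-z})$ through a fixed invertible Vandermonde matrix. Hence $|H_j|\le CR^{d+2}e^{-aQ(R)}$ on $|\zeta|=1/e$. Since $\beta_j$ is not an integer, $|\binom{\beta_j}l|\ge c(1+l)^{-1-\beta_j}$. Cauchy's estimates now yield
\begin{equation}\label{mom}
\left|\int_{[0,R]}s^l\dd\mu_j(s)\right|\le CR^{d+2}e^{-aQ(R)}(3R)^l,\qquad l\ge0.
\end{equation}

\smallskip\noindent\textbf{Step (3):} \emph{The Cauchy transform is small.} Fix $j$. Let $\tilde\mu$ be the even measure on $\R$ whose image under $\sigma\mapsto\sigma^2$ is $\mu_j$, and let
\[
\mathcal C(\zeta)=\int_\R\frac{\dd\tilde\mu(\sigma)}{\zeta-\sigma}=\int_{[0,\infty)}\frac{\zeta}{\zeta^2-s}\dd\mu_j(s).
\]
By \eqref{mu}, $|\mathcal C|\le C$ for $|\operatorname{Im}\zeta|\ge1$. Let $\zeta=\sigma+i$ with $2\le|\sigma|\le\sqrt{T-1}$, and take $R=|\zeta|^2/4$. On $[0,R]$ we expand $(\zeta^2-s)^{-1}$ in a geometric series and use \eqref{mom}. On $(R,\infty)$ we use $|\zeta^2-s|\ge s/(2|\zeta|^2)$, together with
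\[
\int_{(R,\infty)}\frac{\dd|\mu_j|(s)}s\le C\left(e^{-Q(R)/2}\int_1^\infty s^{-1}e^{-Q(s)/2}\dd s\right)^{1/p}\le Ce^{-aQ(R)}.
\]
Here the integral over $(1,\infty)$ is finite by the Cauchy--Schwarz inequality. It follows that
\[
|\mathcal C(\sigma+i)|\le C|\sigma|^{2d+4}e^{-aQ(\sigma^2/4)},\qquad2\le|\sigma|\le\sqrt{T-1}.
\]
In the half-plane $\operatorname{Im}\zeta>1$, the function $\log|\mathcal C|$ is at most the Poisson integral of its boundary values. For $|\xi|\le\sqrt r+4$ we obtain, with a constant $b>0$,
\begin{equation}\label{small}
\log|\mathcal C(\xi\pm2i)|\le C-c\int_2^{\sqrt{T-1}}\frac{Q(\sigma^2/4)}{\sigma^2}\dd\sigma\le C-b\Lambda(T/5).
\end{equation}
The case of the lower sign follows by conjugation.

\smallskip\noindent\textbf{Step (4):} \emph{Smoothing the target.} The function $\Phi(\sigma)=\phi_j(-\sigma^2)$ is supported in $[-\sqrt r,\sqrt r]$ and has Lipschitz constant at most $C$. Put $\lambda=b\Lambda(T/5)/13$. We may assume that $\lambda\ge1$, since otherwise the claim is trivial. Let
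\[
k_\lambda(\zeta)=c_\lambda\lambda\Big(\frac{\sin\lambda\zeta}{\lambda\zeta}\Big)^4e^{-\lambda\zeta^2},\qquad\int_\R k_\lambda=1,\qquad\Phi_\lambda=\Phi*k_\lambda .
\]
The normalizing constants $c_\lambda$ are bounded, so $|\Phi-\Phi_\lambda|\le C/\lambda$ on $\R$. The function $\Phi_\lambda$ is entire, has Gaussian decay in horizontal strips, and satisfies
\[
|\Phi_\lambda(\xi\pm2i)|\le C\exp\big(12\lambda-\lambda(|\xi|-\sqrt r)_+^2\big).
\]
By Cauchy's formula in the strip $|\operatorname{Im}\zeta|<2$ and by \eqref{small},
\[
\left|\int\Phi_\lambda\dd\tilde\mu\right|\le\frac1{2\pi}\sum_\pm\int_\R|\Phi_\lambda(\xi\pm2i)\,\mathcal C(\xi\pm2i)|\dd\xi\le Ce^{12\lambda-13\lambda}+Ce^{-4\lambda}.
\]
Thus $|\int\phi_j(-t)\dd\mu_j(t)|=|\int\Phi\dd\tilde\mu|\le C/\lambda$. Summing over $j$ and over the chains proves (ii).
\end{proof}

\begin{theorem}\label{lin}
Let (H0) and (H1) hold. If $\LL=\PB$, then \eqref{C} holds. Conversely, \eqref{C} implies $\LL=\PB$ in each of the following cases:
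\begin{enumerate}
\item[(a)] $\kappa=1$;
\item[(b)] $Q$ is regular and $\kappa\le q$;
\item[(c)] $Q$ is regular and $\dim\X<\infty$;
\item[(d)] $\dim\X<\infty$ and $\kappa\le q$.
\end{enumerate}
\end{theorem}
\begin{proof}
Necessity follows from Lemmas \ref{arith} and \ref{weight}.

In case (a), let $\chi\in\mathrm C_c^\infty(\R)$ and $v\in D(\A)$. By \eqref{iter}, $\chi v=\K*((\D^\alpha\chi)v-\chi\A v)$. Take $u=(\D^\alpha\chi)b-\chi b'$ with $b,b'\in\UU$. Applying \eqref{iter} once more gives
\[
\sup_\R\|\chi v-\K*\B u\|\le C_\chi\big(\|\A^{-1}v-\A^{-1}\B b\|+\|v-\A^{-1}\B b'\|\big).
\]
The right side can be made arbitrarily small, because $E_1=\X$. By \eqref{free} we get $\chi v\in\LL$, so $\LL=\PB$.

In the other cases we may suppose that $\kappa>1$, so that $\Lambda(\infty)=\infty$. In cases (b) and (c), Lemmas \ref{bern}, \ref{slow} and \ref{gain} show that the attainable vectors span a dense subspace of $\X$. So $\LL$ contains all polynomials, which are dense by Lemma \ref{bern}. In case (d), apply Theorem \ref{rate}(ii) with controls that start after $\tau_m$. It shows that $\LL$ contains every $\mathrm{Lip}_r$, and these sets span a dense subspace.
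\end{proof}

\section{Approximate Controllability of the Semilinear Impulsive System}\label{semi}

The contribution of a bounded nonlinearity stays close to one compact subset of $\PB$, however large $T$ is. Finitely many linear controls then suffice to compensate for it. Combining compactness with Schauder's theorem in this way is a known method for the value $x(T)$; compare \cite{Se}.

For $F\in\mathrm L^\infty(J;\X)$, put $\mathcal KF(t)=\int_{\tau_k}^t\K(t-s)F(s)\dd s$ for $t\in J_k$, and $\mathcal KF=0$ elsewhere. Let $\mathcal S_T$ be the closure of $\{\mathcal KF:\|F\|_\infty\le N\}$ in $\mathrm{PC}(J;\X)$. For $y\in\mathcal S_T$, let $\hat y=(y\one_{J_m})_T\in\PB$.

\begin{lem}\label{compact}
Let (H0)--(H3) hold, and fix $\psi\in\PB$.
\begin{enumerate}
\item[(i)] The set $\mathcal S_T$ is convex and compact. There is a compact set $\mathcal D\subset\PB$, independent of $T$, such that $\hat y\in\mathcal D$ for all $y\in\mathcal S_T$.
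\item[(ii)] Let $y\in\mathcal S_T$. Suppose that $w|_J\in\mathrm{PC}(J;\X)$, that $\|w\|\le\sup\|h_k\|$ on each $(t_k,\tau_k]$, and that
\begin{equation}\label{w}
w_0=\psi,\qquad w(t)=y(t)+\int_{\tau_k}^t\K(t-s)\mathcal M_kw(s)\dd s\quad(t\in J_k).
\end{equation}
Then $\|w_T-\hat y\|_\PB\le\delta_T$, where $\delta_T$ does not depend on $y$ or $w$, and $\delta_T\to0$ as $T\to\infty$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) By Lemma \ref{kernel}(i), $\K$ is a limit in $\mathrm L^1(\R;\mathcal L(\X))$ of step functions whose values are compact operators. Consider the functions $\K*F$ with $\|F\|_{\mathrm L^\infty(\R;\X)}\le N$. They take their values in one relatively compact subset of $\X$. They are uniformly equicontinuous, by continuity of translations in $\mathrm L^1$. The Arzel\`a--Ascoli theorem gives the compactness of $\mathcal S_T$, and convexity is clear. Since $e^{-Q}$ is integrable, the same theorem shows that the restrictions of these functions to $(-\infty,0]$ have compact closure in $\PB$. We take this closure as $\mathcal D$.

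(ii) By \eqref{Mbound}, \eqref{eps} and induction on $k$, the function $w$ is bounded on $[0,\tau_m]$ independently of $y$ and $T$. Hence $\|w(t)-y(t)\|\le C\epsilon(t-\tau_m)$ on $J_m$. Extend $\epsilon$ by $1$ on $(-\infty,0]$. Then
\[
\|w_T-\hat y\|_Q^p\le C\int_0^\infty e^{-Q(t)}\epsilon(T-\tau_m-t)^p\dd t+\int_0^\infty e^{-Q(T+t)}\|\psi(-t)\|^p\dd t .
\]
Both terms tend to $0$ by dominated convergence. Also $\|w(T)-y(T)\|\le C\epsilon(T-\tau_m)\to0$.
\end{proof}

\begin{theorem}\label{transfer}
Let (H0)--(H3) hold. Then \eqref{1.1} is approximately controllable in $\PB$ if and only if $\LL=\PB$.
\end{theorem}
\begin{proof}
\textbf{Step (1):} \emph{Necessity.} Let $x$ be a mild solution with $\psi=0$ and control $u$. Then $w=x-x^u$ satisfies the hypotheses of Lemma \ref{compact}(ii) with $y=\mathcal KF_x$. So $\|x_T-x^u_T\|_\PB\le C$ for large $T$, with $C$ independent of $T$, $u$ and $x$. Apply approximate controllability to the target $l\phi$, with $l\in\mathbb N$. Since $\mathfrak R_T$ is a subspace,
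\[
\limsup_{T\to\infty}\dist_\PB(\phi,\mathfrak R_T)\le C/l .
\]
Letting $l\to\infty$ gives $\phi\in\LL$.

\smallskip\noindent\textbf{Step (2):} \emph{Choice of the control.} Now let $\LL=\PB$. Fix an admissible $\psi$, a target $\phi\in\PB$ and $\varepsilon>0$. Cover $\mathcal D$ by finitely many open balls of radius $\varepsilon$ with centres $d_i$. Let $(\lambda_i)$ be a continuous partition of unity on $\mathcal D$ subordinate to this cover. For every sufficiently large $T$ we have $\delta_T<\varepsilon$, and there are controls $u_i$ with
\[
\|x^{u_i}_T-(\phi-d_i)\|_\PB<\varepsilon.
\]
Fix such a $T$. For $y\in\mathcal S_T$, put $u(y)=\sum_i\lambda_i(\hat y)u_i$ and $x[y]=x^{u(y)}+w$. Here $w$ is defined interval by interval, by \eqref{w} and by
\[
w(t)=h_k\big(t,x^{u(y)}(t_k)+w(t_k)\big),\qquad t\in(t_k,\tau_k].
\]
By \eqref{Mbound} and (H3), the map $y\mapsto x[y]|_J$ is continuous from $\mathcal S_T$ to $\mathrm{PC}(J;\X)$.

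\smallskip\noindent\textbf{Step (3):} \emph{The map $\mathcal Fy=\mathcal KF_{x[y]}$ has a fixed point.} Let $x_0=\psi$ and $x|_J\in\mathrm{PC}(J;\X)$. Then $s\mapsto x_s$ is continuous from $(-\infty,T]$ to $\mathrm L^p_Q$. For $s\le0$ this is the admissibility of $\psi$. For $s\ge0$ it follows from the continuity of translations in $\mathrm L^p$ and the monotonicity of $Q$. By (H2), $F_x$ is piecewise continuous and bounded by $N$. Thus $\mathcal F$ maps $\mathcal S_T$ into itself.

Suppose that $x^l\to x$ uniformly on $J$, with the same initial history. Then $\sup_{s\le T}\|x^l_s-x_s\|_Q\to0$, and $\rho(t,x^l_t)\to\rho(t,x_t)$ for each $t$. Hence $F_{x^l}\to F_x$ pointwise and boundedly. By H\"older's inequality with a finite exponent greater than $1/\alpha$, $\mathcal KF_{x^l}\to\mathcal KF_x$ uniformly. So $\mathcal F$ is continuous, and Schauder's theorem provides a fixed point $y$.

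\smallskip\noindent\textbf{Step (4):} \emph{The final history.} For this $y$, the function $x=x[y]$ is a mild solution of \eqref{1.1} with control $u(y)$. Moreover,
\[
x_T-\phi=(w_T-\hat y)+\sum_i\lambda_i(\hat y)\big[(\hat y-d_i)+(x_T^{u_i}-\phi+d_i)\big].
\]
Therefore $\|x_T-\phi\|_\PB<3\varepsilon$.
\end{proof}

Theorems \ref{lin} and \ref{transfer} together give the main result. By Remark \ref{stable}, no stability of $\mathcal T$ is required in its statement.

\begin{theorem}\label{main}
Let $0<\alpha<1$ and $m\ge0$, and let (H0)--(H3) hold.
\begin{enumerate}
\item[(i)] If \eqref{1.1} is approximately controllable in $\PB$, then \eqref{C} holds.
\item[(ii)] Let $Q$ be regular, and exclude the case in which $\dim\X=\infty$ and $q<\kappa\le(m+1)q$. Then \eqref{1.1} is approximately controllable in $\PB$ if and only if \eqref{C} holds.
\item[(iii)] The same equivalence holds without regularity of $Q$ if $\kappa=1$, or if $\dim\X<\infty$ and $\kappa\le q$.
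\end{enumerate}
\end{theorem}

\begin{rem}
The excluded case requires a rational order, at least one impulse, and an infinite dimensional system of finite Kalman index. We do not know whether \eqref{C} is sufficient there. The proof of Lemma \ref{gain} uses finite dimension in \eqref{adj}, and again to attain \eqref{jet} exactly. An approximate version of \eqref{jet} would need a bound on its cost, because errors are later multiplied by powers of $T$.
\end{rem}

\section{Application}\label{app}

\begin{Ex}
Let $Q$ be regular. On $(0,\pi)$, with Dirichlet boundary conditions, consider
\begin{equation}\label{heat}
\left\{
\begin{aligned}
{}^C\D^\alpha_{0,t}z&=z_{\xi\xi}+\B u+\sin\Big(z+\int_0^\infty e^{-Q(s)}z\big(t-\sigma(\|z(t)\|)-s,\xi\big)\dd s\Big),&&t\in J_k,\\
z(t,\xi)&=c_k(t,\xi)\cos^2z(t_k^-,\xi),&&t\in(t_k,\tau_k],\\
z_0&=\psi,
\end{aligned}
\right.
\end{equation}
where $\sigma:[0,\infty)\to[0,\infty)$ and $c_k:[t_k,\tau_k]\times[0,\pi]\to\R$ are continuous. Let $\X=\mathrm L^{p_0}(0,\pi)$ with $1<p_0<\infty$. We allow either of two control operators:
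\begin{itemize}
\item $\UU=\X$ and $\B u=\one_\omega u$, where $\omega$ is a nonempty open interval with $\overline\omega\subsetneq[0,\pi]$;
\item $\UU=\R$ and $(\B u)(\xi)=u\xi$, which is a single scalar input.
\end{itemize}

\noindent\textbf{Step 1:} \emph{The assumptions.} The heat semigroup is compact. The maps $v\mapsto\sin v$ and $v\mapsto\cos^2v$ are bounded and Lipschitz on $\X$. The map $\phi\mapsto\int_0^\infty e^{-Q(s)}\phi(-s)\dd s$ is bounded from $\mathrm L^p_Q$ to $\X$. With $\rho(t,\phi)=t-\sigma(\|\phi(0)\|)$, this gives (H1)--(H3).

Suppose that $\B^*\mathcal T(t)^*x^*=0$ for all $t>0$. Uniqueness for Dirichlet series gives $\langle w_j,x^*\rangle\B^*w_j=0$ for all $j\ge1$, where $w_j(\xi)=\sin j\xi$. For both operators $\B^*w_j\ne0$. Hence $x^*=0$, and (H0) holds.

\noindent\textbf{Step 2:} \emph{The criterion.} For the first operator, any nonzero $\eta\in\mathrm C_c^\infty((0,\pi)\setminus\overline\omega)$ satisfies the condition of Lemma \ref{kalman}(i) for every $k$. For the second, $E_k$ is finite dimensional for finite $k$. In both cases $\kappa=\infty$. By Theorem \ref{main}, for any number of impulses, \eqref{heat} is approximately controllable in $\PB$ if and only if
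\[
\alpha\notin\mathbb Q\qquad\text{and}\qquad\int_1^\infty Q(t)t^{-3/2}\dd t=\infty .
\]
For $Q(t)=t^\beta$ with $\beta>0$, the second condition means $\beta\ge\frac12$. If $Q(t)=\sqrt t/(\log t)^a$ for large $t$, it means $a\le1$. For the exponential weights used in \cite[Section 5]{AMD}, the answer depends only on whether $\alpha$ is irrational.
\end{Ex}

\begin{Ex}
Let $\X=\R^d$ with $d\ge2$, and let the linear part be the chain
\[
{}^C\D^\alpha_{0,t}x_1=x_2,\quad\dots,\quad{}^C\D^\alpha_{0,t}x_{d-1}=x_d,\quad{}^C\D^\alpha_{0,t}x_d=u,
\]
so that $\kappa=d$. Take $\alpha=\frac12$ and $Q(t)=t$. Under (H2) and (H3), the system \eqref{1.1} is approximately controllable in $\PB$ if and only if $d\le2m+2$. Thus a chain of length three or four is not approximately controllable in $\PB$ without impulses. It becomes so after a single interval, however short, on which the state is held at zero.

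Now let $\alpha$ be irrational, and take $m=0$, $f=0$, $\psi=0$ and $Q(t)=t^\beta$. Theorem \ref{rate} gives, as $T\to\infty$,
\[
\mathcal E_r(T)\asymp
\begin{cases}
1,&0<\beta<\frac12,\\
1/\log T,&\beta=\frac12,\\
T^{\frac12-\beta},&\beta>\frac12.
\end{cases}
\]
For the exponential weight, the time needed to bring every target in $\mathrm{Lip}_r$ within distance $\varepsilon$ is therefore of exact order $\varepsilon^{-2}$.
\end{Ex}

\end{document}
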